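# On Selecting Signature Components Without Computing the Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a $d$-dimensional path has about $d^K$ components up to order $K$. Lasso regression selects among them, but it computes all of them, and its selection guarantees require an irrepresentable condition. This paper removes both obstacles when the law of the path is known. We give a procedure that locates the $q$ true components of a sparse signature model from $C^K\operatorname{poly}(q,R)\log d$ sample paths, in a number of operations nearly linear in $d$. Here $R$ is the size of the response relative to the smallest coefficient, and $C$ does not depend on $d$ or $K$. The procedure applies to Itô, Stratonovich, discrete and time-augmented signatures, and to a large class of non-Gaussian processes. For Brownian motion and the Ornstein–Uhlenbeck process, it recovers all signs from $C^KR^{4+\eta}\log d$ paths, for any $\eta>0$. We show that exponential dependence on $K$ is necessary, and that the exponent four matches a statistical query lower bound.

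**Keywords:** Signature transform, Feature selection, Consistency, Curse of dimensionality, Statistical queries

## 1 Introduction

**Background and Problem Statement.** The signature of a path is the collection of its iterated integrals (Chen, 1957; Lyons, 1998). It turns the learning of a nonlinear path functional into a linear regression. The price is the number of predictors, $p=1+d+\dots+d^K$, and the usual remedy is to fit a sparse model by Lasso.

Guo, Wang, Zhang, and Zhao (2025) study when this finds the true components. For Brownian motion and the Ornstein–Uhlenbeck (OU) process, they prove sign consistency under the irrepresentable condition of Zhao and Yu (2006). Their finite sample probability bound contains a factor $p^4/N$, where $N$ is the number of paths. They also show that the condition depends on the choice between the Itô and Stratonovich integrals, and that it can fail for independent Brownian coordinates.

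Later work extends this theory. Horvath et al. (2026) treat Itô diffusions and truncation errors. They assume the irrepresentable condition and a sample size much larger than $q^2(CK)^{2K}\log p$. Cheng, Guo, and Hambly (2026) obtain prediction bounds under restricted strong convexity, and Mohaddes, Iafrate, and Lederer (2025) consider fractional Brownian motion. All of these methods compute the whole dictionary. A *prescribed* component is cheap to compute (Shmelev and Salvi, 2024; Nygaard, 2026), but one must first know which components to prescribe.

This leaves a basic question. Can the true components be found at a cost far below $d^K$, whichever integral is used and whether or not the irrepresentable condition holds?

**Main Results and Contribution.** We answer this question affirmatively when the law of the path is known and is stable under deterministic shifts. This class contains the diffusions with nondegenerate additive noise and Lipschitz, possibly path-dependent, drift.

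First, we construct a screening procedure that returns at most $2^Kq$ components, among them all the true ones (Theorem 1). Its sample size is logarithmic in $d$, its operation count is nearly linear in $d$, and both are singly exponential in $K$. For $K$ of order $\log d$, the cost is polynomial in $d$, $q$ and $R$, although the signature has superpolynomially many components. To our knowledge, this is the first selection guarantee for signatures that avoids the cost $d^K$.

Second, we prove a dimension-free lower bound on the norm of a sparse combination of signature components (Theorem 2). Together with screening, it gives sign consistency with no irrepresentable or eigenvalue condition on the signature (Theorem 3). This covers all four combinations of processes and integrals studied by Guo et al. (2025).

Third, we prove lower bounds (Theorem 4). Every method needs exponentially many paths in $K$ in the worst case. Statistical query algorithms need of order $d^K$ queries unless their accuracy corresponds to about $R^4$ paths. For the simple random walk with $K$ steps, which violates our shift condition, they need of order $d^K$ queries at any fixed accuracy.

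The method builds on three earlier ideas. Andoni, Panigrahy, Valiant, and Zhang (2014) learn sparse polynomials of independent Gaussian or uniform variables by growing a leading monomial from correlations with the *squared* response. Kushilevitz and Mansour (1993) find large Fourier coefficients by pruning a tree, using queries to the target. Shmelev and Salvi (2024) isolate a given signature component by differentiating along an axis path.

These results do not apply directly here. A component of order $K$ of an $m$-step series contains at least $\binom mK$ monomials, so the model is not a sparse polynomial. Knowing the coordinates in a component still leaves up to $K!$ orderings. Moreover, for non-Gaussian paths there is no explicit orthogonal expansion with which to subtract the components already found. Our main new tools are an order on words that controls all cancellations in the squared response (Proposition 3), and a projection that removes these cancellations without estimating any coefficient.

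**Notation.** We write $\|Y\|_\nu=(\mathbb E|Y|^\nu)^{1/\nu}$ for a random variable, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. For a multi-index, $|\alpha|$ is the sum of its entries; for a word, $|w|$ is its length. The symbol $C$ denotes a constant that may change between occurrences. It depends only on the parameters $\Lambda,M,s,\eta$ introduced below. Throughout, $K\ge1$ and $\delta\in(0,1)$.

**Outline.** Section 2 sets up the problem. Section 3 presents the procedure and the results, and Section 4 concludes. Appendix A treats time augmentation, and Appendix B contains the remaining proofs.

## 2 Background

### 2.1 Signature and Subwords

Let $X$ be a continuous $\mathbb R^d$-valued semimartingale on $[0,1]$, or a time series on a uniform grid of $[0,1]$ with $m\ge K$ steps. For a word $w=w_1\cdots w_k$ in the letters $1,\dots,d$, define
$$S_w(X)=I(X^{w_1},\dots,X^{w_k}),\qquad I(Y^1,\dots,Y^k)=\int_{0<t_1<\dots<t_k<1}dY^1_{t_1}\cdots dY^k_{t_k},$$
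and $S_\emptyset=1$. In continuous time, $I$ is the Itô or Stratonovich integral. In discrete time, it is computed by left-point sums, trapezoidal sums, or linear interpolation.

Divide $[0,1]$ into $K$ consecutive windows. They have equal length in continuous time, and in discrete time each is a union of steps with total length at least $1/(2K)$. Let $\phi_j$ equal $0$ before window $j$, equal $K^{-1/2}$ after it, and be linear on it. Each choice of $I$ is multilinear and has two properties.

- **(I1)** $I(Y^1,\dots,Y^k)=0$ if $Y^i=\phi_j$ and $Y^{i'}=\phi_{j'}$ for some $i<i'$ and $j>j'$.
- **(I2)** $I(\phi_{j_1},\dots,\phi_{j_k})=K^{-k/2}$ if $j_1<\dots<j_k$.

Both hold because a running integral against $\phi_j$ vanishes before window $j$ and is constant after it.

We write $u\sqsubseteq v$, and call $u$ a *subword* of $v$, if $u$ is obtained by deleting any set of positions of $v$.

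### 2.2 Feature Selection with Signature

We observe $N$ independent copies of $(X,y)$, where
$$y=f(X)+r(X)+\varepsilon,\qquad f=\sum_{|w|\le K}\beta_wS_w.\tag{1}$$
The noise $\varepsilon$ has mean zero and is independent of $X$, and $r$ is a small approximation error. Let $A^*=\{w:\beta_w\ne0\}$ and $q=\#A^*\ge1$.

A word of $A^*$ is *maximal* if it is not a subword of another word of $A^*$. Let $A^\downarrow$ be the set of all subwords of words of $A^*$. Then $A^*\subseteq A^\downarrow$ and $\#A^\downarrow\le2^Kq$.

Fix an integer $s\ge2$. The procedure is given numbers $b>0$ and $R\ge1$ such that
$$\frac{|\beta_w|}{\sqrt{|w|!}}\ge b\ \text{ for every maximal }w,\qquad \|f(X)+\varepsilon\|_{4s}\le Rb.\tag{2}$$
It is also given $q$, or an upper bound to be used in its place. The factor $1/\sqrt{|w|!}$ is the $L^2$ norm of the Itô component $S_w$ of a standard Brownian motion.

### 2.3 The Shift Condition

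A *probe* is a pair $(u,J)$, where $u$ is a word of length $1\le k\le K$ and $J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,K\}$. It defines the shifts
$$h_x=\sum_{i=1}^kx_i\,\phi_{j_i}e_{u_i},\qquad x\in[-1,1]^k,$$
where $e_1,\dots,e_d$ is the standard basis. Thus $h_x$ moves coordinate $u_i$ during window $j_i$, and $\int_0^1|\dot h_x|^2dt\le2K$.

**Assumption 1.** There is $\Lambda\ge1$ such that, for every probe and every $x$, the law of $X+h_x$ has a density $L_x$ with respect to the law of $X$, and
$$\mathbb E\,L_x(X)^\nu\le e^{\Lambda\nu^2K}\qquad\text{for all }\nu\ge1.$$

**Proposition 1.** *Let $dX_t=\mu_t(X)\,dt+\Gamma_t\,dW_t$ and $X_0=0$, where $W$ is a standard Brownian motion. Suppose that $\Gamma_t$ and $\mu_t(0)$ are deterministic and bounded, and that*
$$\|\Gamma_t^{-1}\|\le M,\qquad|\mu_t(\omega)-\mu_t(\omega')|\le M\sup_{t'\le t}|\omega_{t'}-\omega'_{t'}|.$$
*Then $X$ and its Euler schemes satisfy Assumption 1 with $\Lambda=\max\{1,M^2(1+M)^2\}$. The assumption is preserved, with the same $\Lambda$, under mixing laws and under adding an independent process.*

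The last statement allows, for example, stochastic volatility independent of $W$.

We assume that $L_x$ can be evaluated. As in the model-X framework of Candès et al. (2018), this is knowledge about the predictors only. For a continuously observed Brownian motion it is automatic, since $L_x$ depends only on the covariance matrix, which is the quadratic variation of any one path.

An *operation* is a real arithmetic operation, a random draw, or the evaluation of one signature component or one ratio $L_x$ on one, possibly shifted, path. For a Gaussian autoregressive series, each evaluation takes time polynomial in $m$, $d$ and $K$. Forming the Lasso design takes $pN$ operations.

## 3 Theoretical Results

Section 3.1 defines a population statistic that detects part of a true word. Section 3.2 turns it into a procedure. Section 3.3 proves consistency, and Section 3.4 gives the lower bounds.

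### 3.1 Structure of the Squared Response

Fix a probe $(u,J)$ with $|u|=k$. By multilinearity,
$$S_v(X+h_x)=\sum_{|\alpha|\le K}c^v_\alpha(X)\,x^\alpha,\qquad f(X+h_x)=\sum_{|\alpha|\le K}c_\alpha(X)\,x^\alpha,\qquad c_\alpha=\sum_v\beta_vc^v_\alpha.$$
Let $u^\alpha$ be the word in which the $i$-th letter of $u$ is repeated $\alpha_i$ times. By (I1) and (I2),
$$c^v_\alpha=0\ \text{ unless }u^\alpha\sqsubseteq v,\qquad c^u_{\mathbf 1}=K^{-k/2},\tag{3}$$
where $\mathbf 1=(1,\dots,1)$.

A *run* of $u$ is a maximal block of equal consecutive letters. Let $\mathcal B$ be the set of $\alpha$ whose sum over each run equals the length of that run. Equivalently, $\mathcal B=\{\alpha:u^\alpha=u\}$. With $2\mathcal B=\{2\alpha:\alpha\in\mathcal B\}$, define
$$T(u,J)=\sum_{\alpha,\alpha'\in\mathcal B,\ \alpha+\alpha'\in2\mathcal B}\mathbb E[c_\alpha c_{\alpha'}],\qquad\tau=\tfrac12\big(144^2e^{4\Lambda+1}\big)^{-K}b^2.$$
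Write $w|_l$ for the word obtained from $w$ by deleting all letters larger than $l$.

**Proposition 2.** *Under Assumption 1 and (2), the following hold.*

*(a) If $u\notin A^\downarrow$, then $T(u,J)=0$ for every $J$.*

*(b) If $u=w|_l$ is nonempty and $w$ is maximal, then $T(u,J)\ge2\tau$ for some $J$.*

A maximal word can therefore be built one coordinate at a time. A new letter can be inserted, any number of times, in at most $2^{K+1}$ ways, so no search over permutations is needed.

The statistic $T$ is not directly observable. Reweighting by $L_x$ gives access to the polynomial $x\mapsto\mathbb Ef(X+h_x)^2$. The sum of its coefficients over $2\mathcal B$ is
$$T(u,J)+\sum_{(\alpha,\alpha')\in\mathcal C}\mathbb E[c_\alpha c_{\alpha'}].\tag{4}$$
Here $\mathcal C$ is the set of ordered pairs, not both in $\mathcal B$, with $|\alpha|,|\alpha'|\le K$ and $\alpha+\alpha'\in2\mathcal B$. These cross terms may cancel $T$. The following order controls them.

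**Definition 1.** Let $\Psi(v)$ be the sum of the squared run lengths of $v$. The *key* of $v$ is $(|v|,\Psi(v),v)$. Keys are compared lexicographically, with dictionary order in the last entry. We write $v\succ u$ if $v|_l$ has a larger key than $u|_l$ at the first $l$ for which these two words differ.

**Proposition 3.** *The relation $\succ$ is a total order, and the following hold.*

*(a) If $u\sqsubseteq v$, then $v|_l\succeq u|_l$ for every $l$.*

*(b) Every pair in $\mathcal C$ has a member $\alpha^+$ with $u^{\alpha^+}\succ u$.*

If we search in decreasing order, one factor of every cross term thus involves only words that have already been found.

### 3.2 The Screening Procedure

Let $\gamma$ be the product arcsine law on $[-1,1]^k$. Lemma B.1 gives explicit polynomials $\pi_\alpha$, bounded by $144^K$ on the cube, such that
$$\int P\,\pi_\alpha\,d\gamma\ \text{ is the coefficient of }x^\alpha\text{ in }P,\quad\text{whenever }\deg P\le2K.\tag{5}$$
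For a sufficiently large $C_0=C_0(\Lambda,s)$, set
$$n=\Big\lceil\big(C_0^K(R^4+qR^2)\big)^{s/(s-1)}\Big\rceil,\qquad H=\big(10\,n\,e^{\Lambda(s+1)^2K}\big)^{1/s}.$$
Split the sample into $G$ blocks of $\lceil20nH\rceil$ paths, where $G$ is the smallest odd integer above $18\log(2^{3K+1}dq/\delta)$. The same blocks are used for all probes.

**Estimation.** Given a probe $(u,J)$ and a set $U$ of words, do the following in each block.

1. For each observation, draw $x\sim\gamma$ and accept the observation with probability $\min\{L_x(X)/H,1\}$. Keep the first $n$ accepted triples $(x_i,X_i,y_i)$. If there are fewer than $n$, return $0$.
2. Put $Z_i=X_i-h_{x_i}$ and $\mathbf y_\alpha=(y_i\pi_\alpha(x_i))_{i\le n}$. For each pair in $\mathcal C$, choose $\alpha^+$ as in Proposition 3. Let $\Pi_{\alpha,\alpha'}$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(c^v_{\alpha^+}(Z_i))_{i\le n}$, $v\in U$.
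3. Return
$$\frac1n\sum_{i=1}^ny_i^2\sum_{\alpha\in\mathcal B}\pi_{2\alpha}(x_i)-\frac1n\sum_{(\alpha,\alpha')\in\mathcal C}\mathbf y_\alpha^\top\Pi_{\alpha,\alpha'}\mathbf y_{\alpha'}.\tag{6}$$

Let $\hat T(u,J;U)$ be the median of the $G$ returned values.

**Search.** Consider the tree of nodes $(l,u)$, where $0\le l\le d$ and $u$ is a word of length at most $K$ in the letters $1,\dots,l$. The parent of $(l,u)$ is $(l-1,u|_{l-1})$. Start at the root with $U$ empty. Search depth first, taking the children of each node in decreasing order of key.

1. If $u$ does not contain the letter $l$, enter $(l,u)$ without a test.
2. Otherwise, enter $(l,u)$ if and only if $\max_J\hat T(u,J;U)>\tau$.
3. On entering a leaf $(d,u)$, add all subwords of $u$ to $U$.

The output is the final set $U$.

### 3.3 Consistency of Signature Selection

**Theorem 1 (Screening).** *Suppose that Assumption 1 and (2) hold. There is $C=C(\Lambda,s)$ such that, if $\|r(X)\|_4\le C^{-K}b/R$ and*
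$$N\ge C^K(R^4+qR^2)^{\frac{s+1}{s-1}}\log\frac{2dq}{\delta},\tag{7}$$
*then with probability at least $1-\delta$ the search returns exactly $A^\downarrow$ and uses at most $C^Kdq^3N$ operations.*

The theorem makes no assumption on the correlation matrix of the signature, and only maximal words need large coefficients. If no true word is a subword of another, then $A^*$ is the set of maximal words of the output. Approximate likelihood ratios are also sufficient (Remark B.1).

In general we finish with least squares on $A^\downarrow$. This requires a quantitative form of the uniqueness of signature coefficients. Qualitative forms appear in Guo et al. (2025, Theorem 2) and Bourdon, Jourdain, and Andrès (2026). We consider two settings.

- **General setting.** Assumption 1 holds, and $\|S_w\|_4\le\Lambda^K/\sqrt{|w|!}$ for all $|w|\le K$.
- **OU setting.** The signature is Itô or Stratonovich, and $dX_t=-\Theta X_t\,dt+\Gamma\,dW_t$ with $X_0=0$ and $\|\Theta\|,\|\Gamma\|,\|\Gamma^{-1}\|\le M$.

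Correlated Brownian motion is the case $\Theta=0$.

**Theorem 2 (Quantitative uniqueness).** *Let $U$ be a set of words of length at most $K$ that is closed under taking subwords, and let $F=\sum_{w\in U}a_w\sqrt{|w|!}\,S_w$.*

*(a) In the general setting, $\sum_w|a_w|\le C^{K^2}\,\#U\,\|F\|_2$.*

*(b) In the OU setting, $\sum_w|a_w|\le C^K\sqrt{\#U}\,\|F\|_2$. Moreover, $\|S_w\|_2\le C^K/\sqrt{|w|!}$ for all $|w|\le K$.*

**Theorem 3 (Sign consistency).** *Let $r=0$. In each of the following cases, screening followed by thresholded least squares recovers $\operatorname{sign}(\beta_w)$ for all $|w|\le K$, using at most $C^Kdq^3N$ operations, with probability at least $1-\delta$.*

*(a) In the general setting, (2) holds with the lower bound $b$ valid for all $w\in A^*$, and*
$$N\ge\Big[C^K(R^4+qR^2)^{\frac{s+1}{s-1}}+C^{K^2}(q^6+q^2R^2)\Big]\log\frac{2dq}\delta.$$

*(b) In the OU setting, $\varepsilon$ is Gaussian, $|\beta_w|\,\|S_w\|_2\ge b_*$ for all $w\in A^*$, and $\|y\|_2\le R_*b_*$ for given $b_*>0$ and $R_*\ge1$. For an arbitrary $\eta>0$ and $C=C(M,\eta)$,*
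$$N\ge C^KR_*^{4+\eta}\log\frac{2d}\delta.$$

**Example 1.** Take the Itô signature of a planar Brownian motion with correlation $\rho\in(0,1)$. Let $A^*$ consist of the $K$ words of length $K$ with exactly one letter $2$, all with positive coefficients. By Guo et al. (2025, Theorem 3), these components have mutual correlation $\rho^2$, and correlation $\rho$ with $S_{1\cdots1}$. The irrepresentable condition requires $K\rho/(1+(K-1)\rho^2)<1$, which fails when $(K-1)\rho>1$. Thus every positive correlation violates it at a sufficiently high order, while Theorem 3(b) applies at every order.

### 3.4 Lower Bounds

A *statistical query algorithm with tolerance $\omega$* (Kearns, 1998) adaptively chooses functions $\varphi(X,y)\in[-1,1]$. For each, it receives an arbitrary number within $\omega$ of $\mathbb E\varphi(X,y)$. An average over $N$ paths corresponds to $\omega$ of order $N^{-1/2}$.

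**Theorem 4.** *Let $\varepsilon$ be standard normal. In (a) and (b), let $X$ be a standard Brownian motion.*

*(a) Let $y=\pm S_w/\|S_w\|_2+\varepsilon$, where $w=1\cdots1$ has length $K$ and $S_w$ is the Stratonovich component. A method that finds the sign with probability at least $3/4$ in both cases needs $N\ge\frac12(3/2)^{(K-1)/2}$.*

*(b) Let $y=\theta S_w/\|S_w\|_2+\varepsilon$ with $0<\theta\le1$, for either integral. Let $w$ be one of the $D=d(d-1)^{K-1}$ words of length $K$ without equal neighboring letters. A statistical query algorithm with tolerance $\theta^2$ that identifies every such $w$ with probability at least $1/2$ needs at least $\theta^2(D-2)/8$ queries.*

*(c) Let $X$ have $K$ steps whose coordinates are independent uniform signs. Let $y=S_w+\varepsilon$, with $|w|=K$ and left-point sums. With tolerance $\omega$, identifying $w$ in the same sense needs at least $\omega^2(d^K-2)/2$ queries.*

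In (a), $R_*=\sqrt2$, so the factor $C^K$ in Theorem 3(b) cannot be made subexponential. In (b), $R_*^2=1+\theta^{-2}$, so the tolerance corresponds to $N$ of order $R_*^4$. This identifies four as the critical exponent within the statistical query model; it is not a lower bound for all algorithms. Part (c) is the classical parity obstruction (Blum et al., 1994; Kearns, 1998). These random walk components have the same correlation matrix as the Itô components of standard Brownian motion, so the correlation structure alone does not determine the cost of selection.

## 4 Conclusion

For a large class of processes with known law, a sparse signature model can be selected at a cost nearly linear in the dimension of the path. The irrepresentable condition is not needed, and the same guarantee holds for the Itô and Stratonovich signatures.

The results have limits. The base $C$ is large and unoptimized, so we make no claim about practical speed in small dimension. The procedure uses the law of the path and a lower bound on the coefficients of maximal words. In continuous time, Assumption 1 generally excludes state-dependent volatility, because a shift changes the state but not the quadratic variation. It remains open whether fast selection is possible for such processes, or for an entirely unknown law.

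# Electronic Companion

## A Time-Augmented Signature

Work in continuous time and add the coordinate $X^0_t=t$. Let (1) range over words in $0,\dots,d$ of length at most $K$ that do not end in $0$. This is a standard way to remove linear redundancies (see Cheng et al., 2026). The *skeleton* of a word is obtained by deleting its zeros. Define maximality and $A^\downarrow$ from the skeletons of the true words. In the estimation step, project using all words whose skeleton is in $U$.

**Theorem A.1.** *Replace the first condition in (2) by the following: each maximal skeleton $w$ is the skeleton of a true word $v$ with $|\beta_v|K^{|w|-|v|}/\sqrt{|w|!}\ge b$. Then Theorem 1 holds with threshold $\tau=C_1^{-K}b^2$, for some $C_1=C_1(\Lambda)$. At most $2^{2K+1}q$ words have their skeleton in the output.*

*Proof.* Each skeleton belongs to at most $2^{K+1}$ words, and the first part of (3) holds with $v$ replaced by its skeleton. The proofs in Appendix B therefore apply once we have the following substitute for the second part of (3): for a maximal skeleton $w$ of length $k\ge1$, some probe $(w,J)$ has a deterministic coefficient $c_{\mathbf 1}$ with $|c_{\mathbf 1}|\ge C^{-K}b$. This probe then replaces $(w,\{1,\dots,k\})$ in the proof of Proposition 2(b).

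Index the words with skeleton $w$ by $\kappa\in\mathbb N_0^k$, where $\kappa_i$ counts the zeros immediately before the $i$-th letter. Set
$$P(z)=\sum_{|\kappa|\le K-k}\beta_\kappa K^{-|\kappa|}\frac{z^\kappa}{\kappa!}.$$
The sets $J$ correspond to $\iota\in\mathbb N_0^k$ with $|\iota|\le K-k$, through $j_i=i+\iota_1+\dots+\iota_i$. Integrating out the time letters gives $c_{\mathbf 1}=K^{-k/2}\bar P(\iota)$, where $\bar P(\iota)=\mathbb EP(\iota+\zeta)$. Here $\zeta_i=1+V_i-V_{i-1}$, with $V_0=1$ and $V_1,\dots,V_k$ independent and uniform on $[0,1]$.

Hence $\bar P=\Phi(\partial)P$, where
$$\Phi(\lambda)=e^{\lambda_2+\dots+\lambda_k}\prod_{i=1}^k\frac{e^{\lambda_i-\lambda_{i+1}}-1}{\lambda_i-\lambda_{i+1}},\qquad\lambda_{k+1}=0.$$
On polynomials, $\partial_i=\log(1+\Delta_i)$, where $\Delta_i$ is the forward difference. Therefore
$$\beta_\kappa K^{-|\kappa|}=\partial^\kappa P(0)=\Xi(\Delta)\bar P(0),\qquad\Xi(z)=\lambda^\kappa/\Phi(\lambda),\quad\lambda_i=\log(1+z_i).$$
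If all $|z_i|\le1/4$, then $|\lambda_i|<0.3$, and each fraction in $\Phi$ has modulus at least $1/2$. So $|\Xi|\le C^K$ on this polydisc, and its Taylor coefficients of order at most $K$ are bounded by $C^K$.

Only the at most $2^K$ differences of order at most $K-k$ contribute. Each involves values $\bar P(\iota)$ with $|\iota|\le K-k$, with total weight at most $2^K$. Thus $|\beta_\kappa|K^{-|\kappa|}\le C^K\max_\iota|\bar P(\iota)|$. The claim follows because $K^{-k}\ge e^{-K}/k!$. ∎

## B Lemmas and Proofs

We use the following standard facts about the sum of the Wiener chaoses of order at most $K$ (Janson, 1997). On this space, $\|P\|_\nu\le(\nu-1)^{K/2}\|P\|_2$ for $\nu\ge2$, and convergence in probability implies convergence in $L^2$. If $\zeta$ is in the first chaos and $P$ has order at most $K-1$, the product formula gives $\|\zeta P\|_2\le2\sqrt K\|\zeta\|_2\|P\|_2$.

For centered jointly Gaussian variables, write $\xi_{\mathcal I}=\prod_{i\in\mathcal I}\xi_i$. Ordinary and Wick products are related by
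$$\xi_{\mathcal I}=\sum_{\mathcal J\subseteq\mathcal I}\mathbb E[\xi_{\mathcal I\setminus\mathcal J}]\,{:}\xi_{\mathcal J}{:}\,,\qquad{:}\xi_{\mathcal I}{:}=\sum_{\mathcal J\subseteq\mathcal I}(-1)^{\#(\mathcal I\setminus\mathcal J)/2}\,\mathbb E[\xi_{\mathcal I\setminus\mathcal J}]\,\xi_{\mathcal J},\tag{8}$$
where only differences of even size contribute.

### B.1 Lemmas

**Lemma B.1.** *For $k\le K$ and $|\alpha|\le2K$, there is a polynomial $\pi_\alpha$ satisfying (5) and bounded by $144^K$ on $[-1,1]^k$.*

*Proof.* Let $\mathsf T_\kappa(x)=\prod_i\mathsf T_{\kappa_i}(x_i)$ be the product Chebyshev polynomials, and let $t_{\kappa,\alpha}$ be the coefficient of $x^\alpha$ in $\mathsf T_\kappa$. Set
$$\pi_\alpha=\sum_{|\kappa|\le2K}2^{\#\{i:\kappa_i>0\}}\,t_{\kappa,\alpha}\,\mathsf T_\kappa.$$
Orthogonality under $\gamma$ gives (5). The Chebyshev recurrence gives $|t_{\kappa,\alpha}|\le3^{2K}$. There are at most $2^{3K}$ terms, and $|\mathsf T_\kappa|\le1$ on the cube. ∎

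For a node $(l,u)$, let $U(l,u)$ be the set of all subwords of the maximal words $w$ with $w|_l\succ u$. This set is deterministic.

**Lemma B.2.** *Under the assumptions of Theorem 1, for every node $(l,u)$ with $u$ nonempty and every $J$,*
$$\mathbb P\big(|\hat T(u,J;U(l,u))-T(u,J)|\ge\tau\big)\le e^{-G/18}.$$

*Proof.* By Hoeffding's inequality, it suffices to show that a single block has error at least $\tau$ with probability at most $1/3$.

*Step 1: the accepted sample.* Let $\mathbb P^*$ have density $L=L_x(X)$ with respect to the law of the independent triple $(x,X,\varepsilon)$. Under $\mathbb P^*$, the variables $x$, $Z=X-h_x$ and $\varepsilon$ are independent, $x\sim\gamma$, and $Z$ has the original law of $X$.

An accepted observation has density proportional to $\min(L,H)$. Its total variation distance from $\mathbb P^*$ is at most
$$\mathbb E(L-H)_+\le H^{-s}\,\mathbb EL^{s+1}\le\frac1{10n}.$$
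The acceptance probability is at least $1/(2H)$. By Markov's inequality for the waiting time, a block has fewer than $n$ acceptances with probability at most $1/10$.

Hence, at a cost of $2/10$ in probability, we may assume that the $n$ triples are independent with law $\mathbb P^*$. It remains to show that the mean absolute error of (6) under $\mathbb P^*$ is at most $\tau/10$. We first take $r=0$.

*Step 2: moments.* Put $B=Rb$. By Cauchy–Schwarz, $\mathbb E^*y^{2s}\le\|L\|_2B^{2s}$. By (5),
$$\mathbb E^*[y\,\pi_\alpha(x)\mid Z]=c_\alpha(Z).$$
Thus $y\pi_\alpha(x)$ and $c_\alpha(Z)$ have $L^4$ norms at most $C^KB$.

Write $\mathbf y_\alpha=\mathbf c_\alpha+\mathbf e_\alpha$, where $\mathbf c_\alpha=(c_\alpha(Z_i))_i$. Given $Z_1,\dots,Z_n$, the entries of $\mathbf e_\alpha$ are independent and centered. Their variances are at most $V=144^{2K}\max_i\mathbb E^*[y_i^2\mid Z_i]$, and
$$\mathbb E^*V\le144^{2K}(n\,\mathbb E^*y^{2s})^{1/s}\le C^KB^2n^{1/s}.$$

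Also, $\mathbb E^*[y^2\mid x]=\mathbb Ef(X+h_x)^2+\mathbb E\varepsilon^2$, and $\pi_{2\alpha}$ annihilates constants for $\alpha\in\mathcal B$. So the first term of (6) has mean (4), and its standard deviation is at most $C^KB^2n^{-1/2}$.

*Step 3: cross terms.* Fix a pair in $\mathcal C$. By symmetry, take $\alpha^+=\alpha$, and write $\Pi=\Pi_{\alpha,\alpha'}$.

If $v\in A^*$ contributes to $c_\alpha$, then (3) gives $u^\alpha\sqsubseteq v\sqsubseteq w$ for some maximal $w$. Since $u^\alpha$ has no letter above $l$, Proposition 3 gives $w|_l\succeq u^\alpha\succ u$. Hence $v\in U(l,u)$. It follows that $\Pi\mathbf c_\alpha=\mathbf c_\alpha$, and
$$\mathbf y_\alpha^\top\Pi\mathbf y_{\alpha'}=\mathbf c_\alpha^\top\mathbf y_{\alpha'}+\mathbf e_\alpha^\top\Pi\mathbf c_{\alpha'}+\mathbf e_\alpha^\top\Pi\mathbf e_{\alpha'}.$$

The first summand is a sum of $n$ independent variables with mean $\mathbb E[c_\alpha c_{\alpha'}]$ and variance at most $C^KB^4$. The projection $\Pi$ depends only on the $Z_i$ and has rank at most $2^Kq$. Given the $Z_i$, the second summand therefore has second moment at most $V|\mathbf c_{\alpha'}|^2$. Both $|\Pi\mathbf e_\alpha|^2$ and $|\Pi\mathbf e_{\alpha'}|^2$ have conditional mean at most $2^KqV$, which bounds the third summand by Cauchy–Schwarz.

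There are at most $16^K$ pairs. The mean absolute error of (6) is thus at most
$$C^KB^2\big(n^{-(1-1/s)/2}+q\,n^{-(1-1/s)}\big).$$
This is at most $\tau/20$ when $C_0$ is large.

*Step 4: the remainder.* Expression (6) equals $n^{-1}\mathbf y^\top Q\mathbf y$, where $\mathbf y=(y_i)_i$, and the matrix $Q$ does not depend on $\mathbf y$ and has norm at most $C^K$. Since $\mathbb E^*r(X)^2\le\|L\|_2\|r(X)\|_4^2$, including $r$ adds at most $C^K(B+\|r(X)\|_4)\|r(X)\|_4$ to the mean error. Under the assumption on $r$, this is at most $\tau/20$.

The total failure probability of a block is therefore at most $3/10$. ∎

**Remark B.1.** The ratios enter only through the acceptance decisions. Suppose they are replaced by nonnegative functions $\hat L_x$, fitted on separate unlabeled paths, with $\mathbb E|\hat L_x(X)-L_x(X)|\le1/(1000n)$ for every probe and $x$. A block has at most $21nH$ paths, so its decisions change with probability at most $0.021$. Since $0.321<1/3$, Lemma B.2 and Theorem 1 still hold.

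**Lemma B.3.** *In the OU setting, let $\xi^a_j=\sqrt m\,(X^a_{j/m}-X^a_{(j-1)/m})$. The covariance matrix of these $dm$ variables has all eigenvalues at least $1/C$, and $|\mathbb E\,\xi^a_i\xi^{a'}_j|\le C/m$ for $i\ne j$.*

*Proof.* Given an $\mathbb R^d$-valued step function $g$, solve the Volterra equation $g(t)=\tilde g(t)+\Theta^\top\int_t^1\tilde g$. Then $\int g\cdot dX=\int\tilde g\cdot\Gamma\,dW$ and $\|g\|_{L^2}\le(1+M)\|\tilde g\|_{L^2}$. The variance of $\int g\cdot dX$ is therefore at least $M^{-2}(1+M)^{-2}\|g\|_{L^2}^2$. This proves the first claim.

For $i<j$, the conditional mean of the $j$-th increment given the path up to time $i/m$ is
$$(e^{-\Theta/m}-\mathrm{Id})\,e^{-\Theta(j-1-i)/m}X_{i/m}.$$
The matrix here has norm at most $C/m$. The covariance of $X_{i/m}$ with the $i$-th increment also has norm at most $C/m$. Multiplying these bounds and rescaling by $m$ proves the second claim. ∎

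### B.2 Proofs

*Proof of Proposition 1.* Write $h=h_x$ and set
$$\vartheta_t=\Gamma_t^{-1}\big(\mu_t(X-h)-\mu_t(X)+\dot h_t\big).$$
Since $\sup_t|h_t|\le\|\dot h\|_{L^2}\le\sqrt{2K}$, we have $\int|\vartheta|^2dt\le2\Lambda K$.

Let $L=\exp(\int\vartheta\cdot dW-\frac12\int|\vartheta|^2dt)$, which is a function of $X$. By Girsanov's theorem, $X-h$ solves the original equation under $L\,d\mathbb P$. Uniqueness in law shows that $L=L_x(X)$. Comparing $L^\nu$ with the exponential martingale of $\nu\vartheta$ gives $\mathbb EL^\nu\le e^{\nu(\nu-1)\Lambda K}$. The same argument, with $\vartheta$ constant on each step, applies to the Euler scheme.

For a mixture, or after adding an independent process, the new ratio is a conditional expectation of the original one. Jensen's inequality preserves the moment bound. ∎

*Proof of Proposition 2.* Part (a) follows from (3), because $u^\alpha=u$ for $\alpha\in\mathcal B$.

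For (b), two elements of $\mathcal B$ have their sum in $2\mathcal B$ exactly when they are congruent modulo $2$. Hence
$$T(u,J)=\sum_{\mathcal E}\mathbb E\Big(\sum_{\alpha\in\mathcal E}c_\alpha\Big)^2\ge\mathbb Ec_{\mathbf 1}^2,$$
where $\mathcal E$ ranges over the congruence classes in $\mathcal B$. The inequality holds because $\mathbf 1$ is the only element of $\mathcal B$ with all entries odd.

Let $J$ be the set of positions in $w$ of the letters at most $l$. Split the probe $(w,\{1,\dots,|w|\})$ into $(u,J)$ and a complementary probe with shifts $h'_{x'}$. By (3) and maximality, the coefficient of $\prod_ix_i\prod_ix'_i$ in $f(X+h_x+h'_{x'})$ is $\beta_wK^{-|w|/2}$.

If the complementary probe is empty, this coefficient is $c_{\mathbf 1}$. Otherwise it is the coefficient of $\prod_ix_i'$ in $c_{\mathbf 1}(X+h'_{x'})$. Writing $L'_{x'}$ for the ratio of $h'_{x'}$, we obtain
$$|\beta_w|K^{-|w|/2}=\Big|\int\mathbb E\big[c_{\mathbf 1}(X)L'_{x'}(X)\big]\pi_{\mathbf 1}(x')\,\gamma(dx')\Big|\le144^Ke^{2\Lambda K}\|c_{\mathbf 1}\|_2.$$
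Finally, $K^{|w|}\le e^K|w|!$ gives $\beta_w^2K^{-|w|}\ge e^{-K}b^2$. In both cases $T(u,J)\ge2\tau$. ∎

*Proof of Proposition 3.* The relation $\succ$ is the lexicographic order on the sequence of keys of $v|_1,\dots,v|_d$, so it is total. If $u\sqsubseteq v$, then wherever their restrictions differ, that of $v$ is longer. This proves (a).

For (b), at least one of $u^\alpha,u^{\alpha'}$ differs from $u$. Let $l$ be the first level at which the restriction of either word differs from $u|_l$. Let $\mathbf r$ be the vector of run lengths of $u|_l$, and let $\mathbf s,\mathbf s'$ contain the sums of $\alpha,\alpha'$ over these runs. Each run of $u|_l$ is a union of runs of $u$, so $\mathbf s+\mathbf s'=2\mathbf r$. The choice of $l$ gives $\mathbf s\ne\mathbf r$.

The lengths of $u^\alpha|_l$ and $u^{\alpha'}|_l$ average to the length of $u|_l$. If they differ, the longer word has a larger key than $u|_l$. Otherwise all three lengths agree. Merging runs can only increase $\Psi$, so strict convexity gives
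$$\Psi(u^\alpha|_l)+\Psi(u^{\alpha'}|_l)\ge\sum_i(s_i^2+s_i'^2)>2\sum_ir_i^2=2\Psi(u|_l).$$
Again one of the two words has a larger key at level $l$. Both agree with $u$ at all earlier levels, which proves (b). ∎

*Proof of Theorem 1.* Consider all triples $(l,u,J)$ with $u|_{l-1}\in A^\downarrow$. There are at most $d\cdot2^Kq\cdot2^{K+1}\cdot2^K$ of them. Regard the random draws for each triple as made in advance. By Lemma B.2, with probability at least $1-\delta$,
$$|\hat T(u,J;U(l,u))-T(u,J)|<\tau\quad\text{for all these triples.}\tag{9}$$
Assume (9). We show by induction that $U=U(l,u)$ whenever a node $(l,u)$ is tested.

Suppose that this held at all earlier tests. By (9) and Proposition 2, every node entered so far has its word in $A^\downarrow$, and no node $(l',w|_{l'})$ with $w$ maximal has been rejected.

The leaves that precede $(l,u)$ in the search order are those $(d,v)$ with $v|_l\succ u$. Every maximal word among them has therefore been reached, so $U\supseteq U(l,u)$. Conversely, if a leaf $(d,v)$ has been reached, then $v\sqsubseteq w$ for some maximal $w$. Proposition 3(a) gives $w|_l\succeq v|_l\succ u$, so $U\subseteq U(l,u)$. This completes the induction.

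At termination, all maximal words have been reached, and all reached leaves lie in $A^\downarrow$. Thus $U=A^\downarrow$.

The procedure uses $G\lceil20nH\rceil\le C^Kn^{1+1/s}\log(2dq/\delta)$ paths, which is covered by (7). On the event (9), it examines at most $C^Kdq$ probes. Each needs at most $N$ likelihood ratios. The polynomial $z\mapsto S_v(Z_i+h_z)$ has at most $4^K$ coefficients, which are obtained by interpolation from as many evaluations. Since $\#U\le2^Kq$, these coefficients and the projections take at most $C^Kq^2N$ operations per probe. ∎

*Proof of Theorem 2.* (a) For a nonempty $w$, use the probe $(w,\{1,\dots,|w|\})$ to define
$$\mathcal M_w(Y)=\int\mathbb E[YL_x(X)]\,\pi_{\mathbf 1}(x)\,\gamma(dx),$$
and let $\mathcal M_\emptyset(Y)=\mathbb EY$. Then $|\mathcal M_w(Y)|\le C^K\|Y\|_2$. By (3), $\mathcal M_w(S_w)=K^{-|w|/2}$, and $\mathcal M_w(S_v)=0$ unless $w\sqsubseteq v$. Applying $\mathcal M_w$ to $F$ gives
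$$|a_w|\le C^K\Big(\|F\|_2+\sum_{v\sqsupseteq w,\ v\ne w}|a_v|\Big).$$
Each $v$ has at most $2^K$ subwords. Hence $\sigma_k=\sum_{|w|\ge k}|a_w|$ satisfies $\sigma_k\le C^K(\#U\,\|F\|_2+\sigma_{k+1})$. Since $\sigma_{K+1}=0$, part (a) follows.

(b) In this proof, write $\beta_w=a_w\sqrt{|w|!}$ and $\Sigma=\Gamma\Gamma^\top$.

*Step 1: Itô form.* We can write
$$F=\sum_{w\in U}\int_{0<t_1<\dots<t_k<1}f_w(t)\,dX^{w_1}_{t_1}\cdots dX^{w_k}_{t_k},\qquad k=|w|,$$
with Itô integrals and polynomials $f_w$ of degree at most $K$. For the Itô signature, $f_w=\beta_w$. A Stratonovich component is the sum of the Itô integrals obtained by replacing disjoint adjacent pairs of letters $aa'$ by $\frac12\Sigma_{aa'}\,dt$. Integrating out these time variables gives the polynomials, and the remaining words lie in $U$.

Let $\|f_w\|$ denote the $L^2$ norm on the simplex. We claim that
$$\sum_w\|f_w\|\le C^K\sqrt{\#U}\,\|F\|_2.\tag{10}$$

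*Step 2: proof of (10).* Let $\mathcal I$ range over sets of pairs $(j,a)$ with distinct times $j\le m$. The word of $\mathcal I$ lists its letters in time order. If this word is $w\in U$ and the times are $j_1<\dots<j_k$, put $f_{\mathcal I}=m^{-k/2}f_w(j_1/m,\dots,j_k/m)$. For all other sets, put $f_{\mathcal I}=0$.

The Riemann sums $F_m=\sum f_{\mathcal I}\xi_{\mathcal I}$ converge to $F$ in probability, and hence in $L^2$. By (8), $F_m=\sum g_{\mathcal I}\,{:}\xi_{\mathcal I}{:}$ for coefficients $g_{\mathcal I}$ that vanish unless the word of $\mathcal I$ lies in $U$. Let $\mathbf f_w$ and $\mathbf g_w$ be the vectors of coefficients with word $w$.

Wick products of different orders are orthogonal. Within order $k$, their covariance is given by the $k$-th symmetric tensor power of the covariance of $\xi$. Lemma B.3 therefore yields
$$\sum_{v\in U}|\mathbf g_v|^2\le C^K\|F_m\|_2^2.$$

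The second identity in (8) gives $\mathbf f_w=\sum_{v\sqsupseteq w}D_{wv}\mathbf g_v$ for certain matrices $D_{wv}$, with $D_{ww}$ the identity. Let $\ell=|v|-|w|>0$. By Wick's theorem and Lemma B.3, the entries of $D_{wv}$ are bounded by $(C\ell/m)^{\ell/2}$. A row has at most $\binom m\ell\le(em/\ell)^\ell$ nonzero entries, since the added times and the word $v$ determine the larger set. A column has at most $2^K$. The Schur test gives
$$\|D_{wv}\|\le(C\ell/m)^{\ell/2}(em/\ell)^{\ell/2}\,2^{K/2}\le C^K.$$
Each $v$ has at most $2^K$ subwords, so
$$\sum_w|\mathbf f_w|\le C^K\sum_v|\mathbf g_v|\le C^K\sqrt{\#U}\,\|F_m\|_2.$$
Letting $m\to\infty$ proves (10). For the Itô signature, $\|f_w\|=|a_w|$, so (10) is the desired bound.

*Step 3: Stratonovich coefficients.* Lagrange extrapolation to $0$ from the nodes $(K+i)/(2K)$, $0\le i\le K$, has total absolute weight at most $(4K)^K/K!\le(4e)^K$. Apply it to $z\mapsto f_w(zt)$ and take the $L^2$ norm in $t$. Dilation by $z\ge1/2$ increases this norm by at most $2^{K/2}$. Hence
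$$|f_w(0)|/\sqrt{|w|!}\le C^K\|f_w\|.$$

At $t=0$, only pairs replaced after the last remaining letter contribute. Thus $f_w(0)=\sum_v\beta_{wv}E_v$, where $wv$ denotes concatenation and $E_v$ is the coefficient of $v$ in the noncommutative series $E=\exp(\frac12\sum_{a,a'}\Sigma_{aa'}\,aa')$. Inverting gives $\beta_w=\sum_vf_{wv}(0)(E^{-1})_v$.

Only words $v$ of even length $\ell$ contribute, and $|(E^{-1})_v|\le C^\ell/(\ell/2)!$. For $k+\ell\le K$,
$$\frac{\sqrt{(k+\ell)!}}{\sqrt{k!}\,(\ell/2)!}=\sqrt{\binom{k+\ell}{\ell}\binom{\ell}{\ell/2}}\le2^K.$$
Therefore $|a_w|\le C^K\sum_v\|f_{wv}\|$. Each word has at most $K+1$ prefixes, so the bound follows from (10).

*Step 4: upper bound.* We show by induction that the running integrals satisfy $\|S_w(t)\|_2\le(C_1/\sqrt K)^{|w|}e^{Kt}$ for a large $C_1=C_1(M)\ge1$.

The component $S_{wa}(t)$ is the sum of $\int_0^tS_w\,d(\Gamma W)^a$, of $-\int_0^tS_w\,(\Theta X)^a\,dt'$, and, in the Stratonovich case, of a correction term. Divide their $L^2$ norms by $(C_1/\sqrt K)^{|w|}e^{Kt}$. By the Itô isometry, the first is at most $M/\sqrt{2K}$. By the product bound, the second is at most $C/\sqrt K$. The third is at most $M^2/(2C_1\sqrt K)$. Their sum is at most $C_1/\sqrt K$ for large $C_1$. The stated bound follows from $K^{|w|}\ge|w|!$. ∎

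*Proof of Theorem 3.* Use half of the sample for screening at confidence $1-\delta/2$, and condition on the output $U=A^\downarrow$. Suppose that every $F$ as in Theorem 2 satisfies
$$\sum_w|a_w|\le\chi\|F\|_2,\qquad\|F\|_4\le\chi'\|F\|_2.$$
Split the other half into blocks of size $n'\ge40(\#U)^2\chi'^4+80\chi^2R^2$. In each block, regress $y$ on $\sqrt{|w|!}\,S_w$, $w\in U$.

In an orthonormal basis of the span of these predictors, the sample Gram matrix has mean squared Frobenius distance at most $(\#U)^2\chi'^4/n'$ from the identity. With probability at least $9/10$, the sample Gram matrix is therefore at least half the population Gram matrix.

The inverse population Gram matrix of the predictors has diagonal entries at most $\chi^2$. On the preceding event, each estimate of $\beta_w/\sqrt{|w|!}$ is thus conditionally unbiased, with variance at most $2\chi^2R^2b^2/n'$. Its error is less than $b/2$ with overall probability at least $4/5$.

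Take coordinatewise medians over at least $18\log(2\#U/\delta)$ blocks, and set to zero those of absolute value at most $b/2$. With probability at least $1-\delta/2$, all signs are correct. This step takes at most $C^Kq^2N$ operations.

In case (a), Theorem 2(a) and the moment condition give $\chi=C^{K^2}q$ and $\chi'=\Lambda^K\chi$. This yields the stated sample size.

In case (b), Assumption 1 holds by Proposition 1. Theorem 2(b) and hypercontractivity allow us to take
$$b=C^{-K}b_*,\qquad R=C^KR_*,\qquad\chi=C^K\sqrt q,\qquad\chi'=3^{K/2},$$
for any fixed $s$. Applying Theorem 2(b) to $f$ gives $qb\le\chi Rb$, so $q\le C^KR_*^2$. Hence $n'=C^KR_*^4$ suffices. Choose $s$ with $4(s+1)/(s-1)<4+\eta$. The factor $\log q$ is then absorbed, and both stages use at most $C^KR_*^{4+\eta}\log(2d/\delta)$ paths. ∎

*Proof of Theorem 4.* (a) The normalized component is $\psi=(X_1^1)^K/\sqrt{(2K-1)!!}$. We have $\mathbb E|X^1_1|^K\le(K-1)!!\le\sqrt{K!}$ and $(2K-1)!!/K!\ge(3/2)^{K-1}$. The two laws of one observation are therefore at total variation distance at most $\mathbb E|\psi|\le(2/3)^{(K-1)/2}$. Success with probability $3/4$ requires $N$ times this distance to be at least $1/2$.

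(b) For these words the two integrals agree, and the variables $\psi_w=S_w/\|S_w\|_2$ are orthonormal. Given a query $\varphi$, let $g_X(z)=\mathbb E[\varphi(X,z+\varepsilon)\mid X]$. Then $|g_X'|\le\mathbb E|\varepsilon|\le1$ and $|g_X''|\le\mathbb E|\varepsilon^2-1|\le1$. Let $\mathbb E_0$ refer to the model $y=\varepsilon$. Taylor's formula gives
$$|\mathbb E_w\varphi-\mathbb E_0\varphi|\le\theta\,\big|\mathbb E[\psi_wg_X'(0)]\big|+\theta^2/2.$$
By Bessel's inequality, the right side exceeds $\theta^2$ for at most $4/\theta^2$ words.

Let the answer be $\mathbb E_0\varphi$ whenever this is permitted. Fix the internal randomness of an algorithm making $Q$ queries. All but $4Q/\theta^2$ words produce the same answers, and hence the same output. The success probability averaged over $w$ is at most $(1+4Q/\theta^2)/D$, which gives the bound.

(c) Each $S_w$ is a product of $K$ signs, and these $d^K$ variables are orthonormal. Let $\mathbb E_0$ refer to the model in which $S_w$ is replaced by an independent uniform sign. Then
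$$\mathbb E_w\varphi-\mathbb E_0\varphi=\tfrac12\,\mathbb E\big[S_w\,(g_X(1)-g_X(-1))\big].$$
By Bessel's inequality, this exceeds $\omega$ in absolute value for at most $\omega^{-2}$ words. The argument of (b) completes the proof. ∎
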